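# Exact Robustness Certificates for Aggregated Smoothed Teachers

Claude

*Autonomous unpublished manuscript*

## Abstract

CAST (Zhao et al., NeurIPS 2026) builds a student policy by aggregating Gaussian-smoothed teachers with state-dependent weights, and certifies its actions and cumulative reward. We determine the best dimension-free certificates computable from the quantities this student already evaluates. The main new tool is a sharp inequality: if $v$ is a teacher's normalized smoothed advantage margin, then $\Phi^{-1}(\sqrt v)$ is $1/(\sqrt2\sigma)$-Lipschitz. For discrete actions, our radius is always at least twice that of CAST and at least 5.3 times as large at CAST's parameters; the ratio is unbounded. With three or more actions, no certificate using the same quantities can exceed it by more than $O(e^{-d/34})$ in state dimension $d$. With two actions, we prove optimality only up to a factor $\sqrt2$. For continuous actions, we remove CAST's smallness hypothesis and identify the smallest closed certified action set. These results also give an exact form of the cumulative reward certificate.

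## 1 Introduction

Policies trained for different objectives can be combined to serve a new objective without further training. In CAST, Zhao et al. [1] combine smoothed teachers, giving more weight to those that appear robust at the current state. An attacker can then move both the teachers' outputs and their weights. CAST bounds the two effects by Lipschitz and total variation estimates, which leaves open how much robustness can actually be certified. An exact answer must overcome three difficulties.

**First, the discrete weights are smoothed twice.** They depend on a Gaussian average of the gap between two Gaussian averages. This gap is not an arbitrary bounded function, so the usual Neyman–Pearson bound is not tight for it.

**Second, weights and outputs come from the same teachers.** Sharp bounds on each need not be attainable together.

**Third, the continuous weights are not set by a free gating function.** They result from a comparison of the teachers' own quantiles. A matching example must control this comparison without changing the quantiles at the reference state.

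Our contributions are as follows.

- We prove a sharp inequality for the twice-smoothed margin (Thm. 1).
- We characterize the teacher outputs and weights that an attacker can reach jointly (Thms. 2 and 3).
- We strengthen all three certification theorems of [1] and prove matching impossibility results (Thms. 4–6). The student is unchanged, and no additional teacher evaluation is needed.

## 2 Related Work

The closest work is CAST [1], whose certificates are, to our knowledge, the best available for this student. For one smoothed model, tight bounds are due to Cohen et al. [2] and Salman et al. [3]. They were applied to action values in [4] and to quantiles in [5, 6]. Delattre et al. [7] improve them for Lipschitz base functions. Thm. 1 is in that spirit, but uses the particular structure of a margin. Certificates for combinations of models cover fixed weights [8], Lipschitz routers [9], and sparse routing [10]. Figueiredo et al. [11] bound smoothed mixture weights one component at a time. We constrain every subset of components, using the ideas of Blackwell [12] and the greedy algorithm of Edmonds [13]. Our worst-case constructions use the separation of Gaussians with different variances in high dimension, which also underlies [14, 15]. Certificates for randomized policies under sequential attacks [16–18] address a different question from the two-state value comparison studied in [1] and here.

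## 3 Preliminaries

States lie in $\mathbb R^d$, and base teachers are arbitrary measurable functions with the stated ranges. As in the theorems of [1], Gaussian expectations are exact.

**Gaussian smoothing.** Let $\delta\sim\mathcal N(0,\sigma^2I)$ and $\tilde h(x)=\mathbb E\,h(x+\delta)$. Let $\Phi$ be the standard normal CDF. Put $T_r(t)=\Phi(\Phi^{-1}(t)+r)$, with $T_r(0)=0$ and $T_r(1)=1$.

**Lemma 1** ([2]; [3, Lem. 2]). *If $h:\mathbb R^d\to[0,1]$ is measurable and $\|s'-s\|_2\le\epsilon$, then $T_{-\epsilon/\sigma}(\tilde h(s))\le\tilde h(s')\le T_{\epsilon/\sigma}(\tilde h(s))$.*

**The discrete student.** There are $N$ teachers and $K\ge2$ actions. Each $Q_i$ takes values in $[V_{\min},V_{\min}+D]$, where $D>0$. Write $q_{ia}(x)=(\tilde Q_i(x,a)-V_{\min})/D$. Let $m_i(x)$ be the largest entry of $(q_{ia}(x))_a$ minus the second largest, and let $v_i=\tilde m_i$. For $\beta>0$ and $\lambda\ne0$, the student $\pi_S$ maximizes

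$$Q_{\rm agg}(x,a)=V_{\min}+\frac1\lambda\log\sum_iw_i(x)e^{\lambda Dq_{ia}(x)},\qquad w_i=\frac{e^{\beta Dv_i}}{\sum_je^{\beta Dv_j}}.$$

We call $z(x)=(q(x),v(x))$ the *statistic* at $x$. Let $g$ be the gap between the two largest values of $Q_{\rm agg}(s,\cdot)$. With $L_Q=\frac D\sigma\sqrt{2/\pi}$ and $\tau=\beta/|\lambda|$, [1, Thm. 1] gives the Lipschitz constant $(1+4\tau)L_Q$ and the certified radius

$$r_{\rm dis}=\frac{g}{2(1+4\tau)L_Q}.$$

**The continuous student.** Teacher $i$ has a mean action $\mu_i$ with values in a box with nonempty interior. Fix $p\in(0,1)$ and $\epsilon>0$, and put $p^\pm=T_{\pm\epsilon/\sigma}(p)$. Let $L_{ik}(x)$, $a_{ik}(x)$ and $R_{ik}(x)$ be the lower quantiles of $\mu_{ik}(x+\delta)$ at levels $p^-$, $p$ and $p^+$.

The peer-review loss of teacher $i$ is the sum, over $j\ne i$, of the $\ell_1$ distance from $a_i(x)$ to the box $[L_j(x),R_j(x)]$. Let $f(x)$ minimize this loss, with a fixed tie-breaking order, and set $w_i(x)=\mathbb P[f(x+\delta)=i]$. For a fixed $\sigma_a>0$, let $A_k(a,w)$ be the solution $t$ of

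$$\sum_iw_i\,\Phi\big((t-a_{ik})/\sigma_a\big)=p.$$

The student plays $\pi_S(x)=A(a(x),w(x))$, and its statistic is $(L,a,R,w)$.

**Lemma 2** ([5, 6]). *If $\|s'-s\|_2\le\epsilon$, then $L_{ik}(s)\le a_{ik}(s')\le R_{ik}(s)$.*

Put $\alpha=2\Phi(\epsilon/(2\sigma))-1$ and

$$\Delta_k=2\alpha+\max_i\Big(2\Phi\Big(\frac{R_{ik}(s)-L_{ik}(s)}{2\sigma_a}\Big)-1\Big).$$

Under the hypothesis $\Delta_k<\min\{p,1-p\}$, [1, Thm. 2] certifies the interval between the $(p\pm\Delta_k)$-quantiles of the clean mixture.

## 4 Reachable Sets of Smoothed Teachers

We first describe how the statistic can change under attack. This description applies to any aggregation rule based on these outputs and weights.

### 4.1 Discrete Action Spaces

Define $H_r(t)=\Phi\big(\Phi^{-1}(\sqrt t)+r/\sqrt2\big)^2$, with $H_r(0)=0$ and $H_r(1)=1$.

**Theorem 1** (Sharp margin inequality). *If $\|s'-s\|_2\le\epsilon$, then*

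$$H_{-\epsilon/\sigma}(v_i(s))\le v_i(s')\le H_{\epsilon/\sigma}(v_i(s)).$$

*For $K\ge3$, both bounds are attained in every dimension and for every value $v_i(s)\in(0,1)$.*

Given $z=(q,v)$, set $q_{ia}^\pm=T_{\pm\epsilon/\sigma}(q_{ia})$ and $v_i^\pm=H_{\pm\epsilon/\sigma}(v_i)$. Define

$$B_\epsilon(z)=\prod_{i,a}[q_{ia}^-,q_{ia}^+]\times\prod_i[v_i^-,v_i^+].$$

Call $z$ *nondegenerate* if all its entries lie in $(0,1)$.

**Theorem 2** (Discrete reachable set).

1. *If $\|s'-s\|_2\le\epsilon$, then $z(s')\in B_\epsilon(z(s))$.*
2. *Let $K\ge3$, let $z$ be nondegenerate, and let $z'$ be interior to $B_\epsilon(z)$. Choose $\eta>0$ so that every pair $(z^0,z^1)$ within $\ell_\infty$ distance $\eta$ of $(z,z')$ is nondegenerate and has $z^1\in B_\epsilon(z^0)$. For every $d\ge2+34\ln(2/\eta)$, there are teachers and states with $\|s'-s\|_2=\epsilon$, $z(s)=z$ and $z(s')=z'$.*
3. *For $K=2$, part 2 holds with $\|s'-s\|_2=\sqrt2\,\epsilon$.*

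The values $q$ see the base teachers through noise of variance $\sigma^2$, whereas the margins $v$ see them through total variance $2\sigma^2$. In high dimension these noises occupy different shells, so the two parts of the statistic can be set independently. The proofs are in Appx. A.

### 4.2 Continuous Action Spaces

Write $w(S)=\sum_{i\in S}w_i$, and let $\Delta^{N-1}$ be the probability simplex. For a statistic $(L,a,R,w)$, define

$$\mathcal W(w)=\{w'\in\Delta^{N-1}:w'(S)\le T_{\epsilon/\sigma}(w(S))\text{ for all }S\subseteq[N]\},$$

$$\mathcal R=\prod_{i,k}[L_{ik},R_{ik}]\times\mathcal W(w).$$

Call the statistic *nondegenerate* if $N\ge2$ and every $w_i$ is positive. The arrays $L\le a\le R$ may be arbitrary within the action box.

**Theorem 3** (Continuous reachable set).

1. *If $\|s'-s\|_2\le\epsilon$, then $(a(s'),w(s'))$ belongs to the set $\mathcal R$ of the statistic at $s$.*
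2. *Fix a nondegenerate statistic. Let $(a',w')\in\mathcal R$ satisfy the weight constraints strictly for all nonempty proper $S$. For every sufficiently large $d$, there are teachers and states with $\|s'-s\|_2=\epsilon$, the given statistic at $s$, and $(a(s'),w(s'))=(a',w')$. Such pairs are dense in $\mathcal R$.*

The weights in part 2 are produced by the actual peer-review rule. The proof, in Appx. B, shows that two-valued teachers can make this rule imitate a prescribed gate.

## 5 Robustness Certification

### 5.1 Action Certification

In the discrete setting, suppose $g>0$ and put $a^\star=\pi_S(s)$. Using the endpoints of $B_\epsilon(z(s))$, define

$$\Gamma_b(\epsilon)=\sum_{i=1}^N\ \min_{t\in\{v_i^-,v_i^+\}}\left\{e^{\beta Dt}\,\frac{e^{\lambda Dq_{ia^\star}^-}-e^{\lambda Dq_{ib}^+}}{\lambda}\right\},$$

$$r^\star=\sup\{\epsilon\ge0:\Gamma_b(\epsilon)>0\text{ for all }b\ne a^\star\}.$$

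Each $\Gamma_b$ is nonincreasing, so $r^\star$ is found by bisection at cost $O(NK)$ per step.

**Theorem 4** (Optimal discrete action certification).

1. *If $\|s'-s\|_2<r^\star$, then $\pi_S(s')=a^\star$.*
2. *Each $Q_{\rm agg}(\cdot,a)$ is Lipschitz with constant $\big(\tfrac12+0.87\tau\tanh(|\lambda|D/4)\big)L_Q$, and*
$$r^\star\ge\frac{2(1+4\tau)}{1+0.87\tau\tanh(|\lambda|D/2)}\;r_{\rm dis}.$$
3. *Let $z=z(s)$ be nondegenerate. Let $r_d$ be the supremum of the radii valid for all teacher families on $\mathbb R^d$ with statistic $z$ at $s$. As $d\to\infty$, with $z$ and all other parameters fixed,*
$$r^\star\le r_d\le\begin{cases}r^\star+O(e^{-d/34}),&K\ge3,\\ \sqrt2\,r^\star+O(e^{-d/34}),&K=2.\end{cases}$$

In the continuous setting, let $o$ be an ordering of the teachers, and let $S_j=\{o(1),\dots,o(j)\}$. Define the *greedy weights*

$$w^o_{o(j)}=T_{\epsilon/\sigma}(w(S_j))-T_{\epsilon/\sigma}(w(S_{j-1})).$$

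Put $\overline a_k=A_k(R,w^o)$, where $o$ sorts the $R_{ik}$ in decreasing order. Put $\underline a_k=A_k(L,w^o)$, where $o$ sorts the $L_{ik}$ in increasing order.

**Theorem 5** (Optimal continuous action certification). *Let $C^\star=A(\mathcal R)$.*

1. *If $\|s'-s\|_2\le\epsilon$, then $\pi_S(s')\in C^\star$. The minimum and maximum of coordinate $k$ on $C^\star$ are $\underline a_k$ and $\overline a_k$. No condition on $\Delta_k$ is needed.*
2. *Whenever [1, Thm. 2] applies, $[\underline a_k,\overline a_k]$ lies in the interior of its interval.*
3. *For a nondegenerate statistic, $C^\star$ is the smallest closed set that is certified in all dimensions for all teacher families with that statistic.*

Both theorems optimize the student's decision over the reachable set. The discrete optimization separates across teachers because the normalization of the weights cancels. The continuous one is solved by a single ordering for all thresholds of the mixture CDF. The proofs are in Appx. A and B.

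### 5.2 Cumulative Reward Certification

We keep the environment model of [1]. Let $d_{\mathcal A}$ be the discrete metric, or the Euclidean metric after rescaling the action box to unit sides. Let $d_{\mathcal{SA}}$ be the sum of the Euclidean state distance and $d_{\mathcal A}$. For continuous actions we take $p=1/2$, as in [1], which keeps the student in the action box.

**Assumption 1.** *The vector reward satisfies $\|\mathbf r\|_\infty\le R_{\max}$. With respect to $d_{\mathcal{SA}}$, the reward is $L_R$-Lipschitz in $\ell_\infty$ and the transition kernel is $L_P$-Lipschitz in total variation, where $R_{\max},L_R,L_P>0$.*

Let $\mathbf V^{\pi_S}$ be the student's value at discount $\gamma\in[0,1)$. Put $\bar V=R_{\max}/(1-\gamma)$ and

$$\Psi(t)=\min\{L_Rt,2R_{\max}\}+2\gamma\bar V\min\{L_Pt,1\}.$$

In the discrete setting, let $C^\star$ be the set of actions that maximize $Q_{\rm agg}$ at some point of $B_\epsilon(z(s))$.

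**Theorem 6** (Exact cumulative reward certificate). *Let $\epsilon>0$. Suppose $C$ contains $\pi_S(s')$ whenever $\|s'-s\|_2\le\epsilon$, and let $\rho=\sup_{a\in C}d_{\mathcal A}(a,\pi_S(s))$. Under Assump. 1, all such $s'$ satisfy*

$$\|\mathbf V^{\pi_S}(s')-\mathbf V^{\pi_S}(s)\|_\infty\le\Psi(\epsilon+\rho).$$

*Now let $C=C^\star$ for a nondegenerate statistic. In the discrete setting, assume also $K\ge3$, $g>0$ and $\epsilon\ne r^\star$. Then $\Psi(\epsilon+\rho)$ is the supremum of the left side over all dimensions, teachers with that statistic, environments satisfying Assump. 1, and admissible $s'$.*

The bound in [1, Thm. 3] is $(L_R+2\gamma\bar VL_P)(\epsilon+\operatorname{diam}C)$, which is never smaller. Our upper bound uses the same Bellman argument. What is new is the set $C^\star$ and the resulting equality. The proof is in Appx. C.

## 6 Comparison with Existing Certificates

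The following comparisons are evaluations of the formulas; we ran no experiments.

**Margins.** Suppose $v_i(s)=1/4$ and $\epsilon=\sigma$. The margin bound of [1] allows any perturbed value in $[0,1]$. Applying Lem. 1 directly to $m_i$ gives approximately $[0.047,0.628]$. Thm. 1 gives approximately $[0.057,0.578]$, and both endpoints are attained when $K\ge3$.

**Discrete radii.** Thm. 4 always gives $r^\star\ge2r_{\rm dis}$. At the parameters $\beta=\lambda=1$ used in [1], the factor is at least $10/1.87>5.3$ at every state with $g>0$. It tends to infinity as $\lambda\to0$ with $\beta$ and $D$ fixed. For a concrete case at $\beta=\lambda=1$, let every teacher give $a^\star$ the normalized value $0.8$ and all other actions $0.2$. Then $r^\star\approx0.84\sigma$, while $r_{\rm dis}\approx0.075\sigma$.

**Continuous intervals.** For $p=1/2$, the hypothesis of [1, Thm. 2] fails if $\epsilon\ge0.64\sigma$. It also fails if one teacher interval has width at least $1.35\sigma_a$, and two of the three continuous tasks in [1] use $\sigma_a=10^{-4}$. Our interval is always contained in $[\min_iL_{ik},\max_iR_{ik}]$.

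## 7 Conclusion

We characterized how an attacker can jointly move the outputs and weights of smoothed teachers, and derived optimal action and reward certificates for the CAST student. The certificates hold in every dimension. Their optimality concerns certificates based on the student's statistic and requires large dimension, so low dimension or further knowledge of the teachers may allow more. For exactly two actions, we have not closed the factor $\sqrt2$ in Thm. 4.

## A Proofs for Discrete Action Certification

In Appx. A and B we rescale states so that $\sigma=1$. Discrete base teachers are specified by their normalized values in $[0,1]$. The variables $Z,W$ are independent standard normals.

### A.1 Proof of Thm. 1

Drop the teacher index and let $h(t)=2\Phi(t)-1$.

**The inner smoothing.** We have

$$\frac{1+m}2=\max_a\min_{b\ne a}\frac{q_a+1-q_b}2.$$

Each fraction on the right is the smoothing of a $[0,1]$-valued function. Since $T_r$ is increasing, the bounds of Lem. 1 pass through the maximum and minimum. Hence either $m\equiv1$, which is trivial, or $m=h\circ\psi$ for a nonnegative 1-Lipschitz function $\psi$.

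**The extremal profile.** The variables $W-Z$ and $-W-Z$ are independent $\mathcal N(0,2)$. Therefore

$$G(c):=\mathbb E\,h((Z+c)_+)=\mathbb P[|W|\le Z+c]=\Phi(c/\sqrt2)^2.\tag{1}$$

Thus $H_r(G(c))=G(c+r)$. The derivative $G'(c)=\sqrt2\,\Phi(c/\sqrt2)\Phi'(c/\sqrt2)$ is log-concave. For $r\ge0$, it follows that $H_r'(G(c))=G'(c+r)/G'(c)$ is nonincreasing in $c$. So $H_r$ is concave on $[0,1]$.

**One dimension.** Let $\psi:\mathbb R\to[0,\infty)$ be 1-Lipschitz and let $r\ge0$. We claim that

$$\mathbb E\,h(\psi(Z+r))\le H_r\big(\mathbb E\,h(\psi(Z))\big).\tag{2}$$

This is clear if $\psi\equiv0$. Otherwise choose $c$ with $G(c)=\mathbb E\,h(\psi(Z))$, and put $u(t)=h((t+c)_+)-h(\psi(t))$.

If $u(t_1)>0$, then $t_1+c>\psi(t_1)\ge0$. For every $t>t_1$ we then have

$$t+c>\psi(t_1)+t-t_1\ge\psi(t),$$

so $u(t)>0$. Since $u$ is continuous and $\mathbb E\,u(Z)=0$, there is a finite $t_0$ with $u\le0$ to its left and $u\ge0$ to its right. The standard likelihood-ratio comparison gives

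$$\mathbb E\,u(Z+r)=e^{-r^2/2}\,\mathbb E\big[u(Z)(e^{rZ}-e^{rt_0})\big]\ge0.$$

By (1), this is (2).

**General dimension.** Choose coordinates with $s=0$ and $s'=re_1$, where $0\le r\le\epsilon$. Condition on the noise orthogonal to $e_1$ and apply (2). Jensen's inequality gives $v(s')\le H_r(v(s))\le H_\epsilon(v(s))$. Exchanging $s$ and $s'$ gives the lower bound, since $H_{-\epsilon}=H_\epsilon^{-1}$.

**Equality.** Let $K\ge3$, and let $\ell$ be affine with unit gradient. Take

$$Q(\cdot,1)=\mathbf 1[\ell>0],\qquad Q(\cdot,a)=\mathbf 1[\ell\le0]\quad(a\ge2).\tag{3}$$

Where $\ell>0$, the margin is $h(\ell)$. Elsewhere at least two actions tie for the maximum, and the margin is zero. By (1), $v=G\circ\ell$. Moving by $\pm\epsilon\nabla\ell$ attains both bounds. ∎

### A.2 Two Lemmas for the Constructions

Let $Y,Y'$ be independent $\mathcal N(0,I_n)$ vectors. Define

$$\Omega=\{y:\|y\|_2^2\le2n\ln2\},\qquad\chi(y)=\mathbb P[y+Y'\in\Omega],\qquad\kappa_n=e^{-n/34}.$$

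**Lemma 3** (Separation of the noise levels). *We have $1-\chi(0)\le\kappa_n$ and $\mathbb E\,\chi(Y)\le\kappa_n$.*

*Proof.* The two quantities are $\mathbb P[\|Y\|_2^2>2n\ln2]$ and $\mathbb P[\|Y\|_2^2\le n\ln2]$. The Chernoff bound for a chi-squared tail at $tn$ is $(te^{1-t})^{n/2}$. At both $t=2\ln2$ and $t=\ln2$, it equals $(\frac e2\ln2)^{n/2}\le\kappa_n$. ∎

**Lemma 4** (Exact matching). *Let $U$ be the closed ball of radius $\eta$ about $\xi^\star$ in a finite-dimensional normed affine space. Let $\Lambda$ be a continuous map from $U$ to that space with $\|\Lambda(\xi)-\xi\|\le\eta$. Then $\Lambda(\xi)=\xi^\star$ for some $\xi\in U$.*

*Proof.* Apply Brouwer's fixed-point theorem to $\xi\mapsto\xi^\star+(\xi-\Lambda(\xi))$, which maps $U$ to itself. ∎

For $|c_1-c_0|\le\epsilon$, we also use the affine function

$$\ell[c_0,c_1](x_1,x_2)=c_0+tx_1+\sqrt{1-t^2}\,x_2,\qquad t=(c_1-c_0)/\epsilon.$$

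It has unit gradient, equals $c_0$ at $0$, and equals $c_1$ at $\epsilon e_1$.

### A.3 Proof of Thm. 2

Part 1 is Lem. 1 together with Thm. 1.

For part 2, write $x=(\bar x,y)\in\mathbb R^2\times\mathbb R^n$ with $n=d-2$. Take $s=0$ and $s'=\epsilon e_1$. Let $U$ be the closed $\ell_\infty$ ball of radius $\eta$ about $(z,z')$. For $\xi=((q^0,v^0),(q^1,v^1))\in U$, define two teacher families on $\mathbb R^2$:

- $Q_i^{\rm in}(\cdot,a)$ is the indicator of $\ell[\Phi^{-1}(q_{ia}^0),\Phi^{-1}(q_{ia}^1)]>0$.
- $Q_i^{\rm out}$ is the teacher (3) with $\ell=\ell[G^{-1}(v_i^0),G^{-1}(v_i^1)]$.

The box constraints ensure that these affine functions exist. At $0$ and $\epsilon e_1$, the inner family has smoothed values $q^0$ and $q^1$, and the outer family has smoothed margins $v^0$ and $v^1$.

Let $Q_i$ equal $Q_i^{\rm in}$ when $y\in\Omega$ and $Q_i^{\rm out}$ otherwise. The noise coordinates are independent, so

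$$q_{ia}(x)=\chi(y)\,q_{ia}^{\rm in}(\bar x)+(1-\chi(y))\,q_{ia}^{\rm out}(\bar x).\tag{4}$$

At $s$ and $s'$ we have $y=0$, and Lem. 3 gives $|q_{ia}-q_{ia}^{\rm in}|\le\kappa_n$.

The top-two gap is 2-Lipschitz in $\ell_\infty$, so (4) also gives $|m_i(x)-m_i^{\rm out}(\bar x)|\le2\chi(y)$ everywhere. Smoothing again and using Lem. 3 gives $|v_i-v_i^{\rm out}|\le2\kappa_n$ at $s$ and $s'$.

Hence $\Lambda(\xi)=(z(s),z(s'))$ is within $2\kappa_n\le\eta$ of $\xi$. It is continuous by (4) and dominated convergence. Lem. 4 supplies $\xi$ with $\Lambda(\xi)=(z,z')$.

For part 3, replace $\epsilon$ by $\sqrt2\epsilon$ in the definitions of $s'$ and $\ell[\cdot,\cdot]$. Use the outer teacher $(\mathbf 1[\ell>0],0)$. Its margin is $\Phi(\ell)$, so its smoothed margin is $\Phi(\ell/\sqrt2)$. A suitable $\ell$ exists provided that

$$|\Phi^{-1}(v_i^1)-\Phi^{-1}(v_i^0)|\le\epsilon.$$

To check this, write $v_i^j=\Phi(c_j)^2$, where $|c_1-c_0|\le\epsilon/\sqrt2$. Then apply Lem. 1 to the indicator of the positive quadrant, at the points $(c_0,c_0)$ and $(c_1,c_1)$. The rest of the proof is unchanged. ∎

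### A.4 Proof of Thm. 4

**Part 1.** For either sign of $\lambda$, the difference $Q_{\rm agg}(a^\star)-Q_{\rm agg}(b)$ at a statistic $(q',v')$ has the sign of

$$\sum_ie^{\beta Dv_i'}\,\frac{e^{\lambda Dq'_{ia^\star}}-e^{\lambda Dq'_{ib}}}{\lambda}.\tag{5}$$

Each summand increases in $q'_{ia^\star}$, decreases in $q'_{ib}$, and is monotone in $v_i'$. Thus $\Gamma_b(\epsilon)$ is the minimum of (5) over $B_\epsilon(z)$. The boxes are nested, so $\Gamma_b$ is nonincreasing. Thm. 2(1) now gives the claim.

**Part 2.** In the coordinates $\Phi^{-1}(q_{ia})$ and $G^{-1}(v_i)$, the box $B_\epsilon(z)$ is a cube of half-side $\epsilon$. Entries equal to 0 or 1 stay fixed and can be omitted. Join $z$ to any point of the cube by a straight path, parametrized by $[0,\epsilon]$. Along it,

$$|\dot q_{ia}|\le\frac1{\sqrt{2\pi}},\qquad|\dot v_i|\le\max G'\le\frac{0.87}{\sqrt{2\pi}}.$$

For the last bound, consider $\Phi(t)e^{-t^2/2}$. Its logarithm has second derivative at most $-1$. At $t=1/2$, the function is below $0.611$ and its logarithmic derivative lies in $(0,0.01)$. Its maximum is therefore below $0.612<0.87/\sqrt2$.

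Let $\omega^a$ be the probability vector proportional to $(w_ie^{\lambda Dq_{ia}})_i$. Differentiation gives

$$\dot Q_{\rm agg}(a)=D\sum_i\omega_i^a\dot q_{ia}+\frac{\beta D}\lambda\sum_i(\omega_i^a-w_i)\dot v_i.\tag{6}$$

We use a classical bound. If two positive probability vectors have coordinate ratios in $[c,ce^\theta]$ with $\theta>0$, then bounding $(t-1)_+$ by its chord shows that their total variation distance is at most

$$\frac{(ce^\theta-1)(1-c)}{c(e^\theta-1)}\le\tanh(\theta/4).$$

Consequently,

$$\|\omega^a-w\|_1\le2\tanh(|\lambda|D/4),\qquad\|\omega^a-\omega^b\|_1\le2\tanh(|\lambda|D/2).$$

Integrating (6) and using Thm. 2(1) gives the Lipschitz constant. Subtracting (6) for two actions shows that their difference changes at rate at most

$$L'=\big(1+0.87\tau\tanh(|\lambda|D/2)\big)L_Q.$$

Hence $\Gamma_b(\epsilon)>0$ for all $b\ne a^\star$ and $\epsilon<g/L'$. So $r^\star\ge g/L'$, as claimed.

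**Part 3.** Part 1 gives $r_d\ge r^\star$. For nondegenerate $z$, each $\Gamma_b$ is continuous and has a negative limit at infinity. It is also strictly decreasing, because a larger box allows a smaller $q'_{1a^\star}$. Thus $r^\star$ is finite, and $\Gamma_b(r^\star)=0$ for some $b$.

For $0<t\le1$, choose $z'\in B_{r^\star+t}(z)$ at which (5) is negative. The cube coordinates are Lipschitz on a neighborhood of the compact set $B_{r^\star+1}(z)$. Therefore Thm. 2 applies with $\epsilon=r^\star+2t$ and $\eta=ct$, where $c>0$ does not depend on $t$ or $d$.

Take $t=(2/c)e^{-(d-2)/34}$, which is at most 1 for large $d$. We obtain teachers with statistic $z$ whose student changes its action at distance $r^\star+2t$ if $K\ge3$, and at distance $\sqrt2(r^\star+2t)$ if $K=2$. ∎

## B Proofs for Continuous Action Certification

### B.1 The Weight Polytope

For weights $w$ and an ordering $o$, the *slab gate* selects teacher $o(j)$ when

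$$w(S_{j-1})<\Phi(-x_1)\le w(S_j).$$

Its output has law $w$ when $x_1\sim\mathcal N(0,1)$, and law $w^o$ when $x_1\sim\mathcal N(\epsilon,1)$. The next lemma is an instance of the greedy theorem [13].

**Lemma 5.** *If $c_{o(1)}\ge\dots\ge c_{o(N)}$, then $w^o$ maximizes $\sum_ic_iw_i'$ over $\mathcal W(w)$. Moreover, $\mathcal W(w)$ is the convex hull of the vectors $w^o$.*

*Proof.* Applying Lem. 1 to the slab gate shows that $w^o\in\mathcal W(w)$. Summation by parts gives

$$\sum_ic_iw_i'=c_{o(N)}+\sum_{j<N}(c_{o(j)}-c_{o(j+1)})\,w'(S_j),$$

and $w^o$ maximizes every $w'(S_j)$. The second claim follows by separation. ∎

### B.2 Proof of Thm. 3

Part 1 follows from Lem. 2 and from Lem. 1 applied to $\mathbf 1[f\in S]$. For density, note that a positive $w$ satisfies its own nontrivial constraints strictly. So does any mixture of a point of $\mathcal W(w)$ with a positive amount of $w$.

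For the construction, write $x=(\bar x,x_3,y)\in\mathbb R^2\times\mathbb R\times\mathbb R^n$. Take $s=0$ and $s'=\epsilon e_1$.

**Step 1: ideal gates.** Consider the affine space of pairs $(w^0,w^1)$ of vectors that each sum to one. Positivity of $w^0$ and the strict constraints define an open set containing $(w,w')$. The constraints for $S=[N]\setminus\{i\}$ make $w^1$ positive as well. Choose a simplex in this open set that contains a closed $\ell_\infty$ ball $U$ of some radius $\eta>0$ about $(w,w')$.

By Lem. 5, each vertex is a mixture of the pairs of laws of finitely many slab gates. Barycentric coordinates then express each $\xi\in U$ as a mixture over one finite list of slab gates, with probabilities affine in $\xi$. Split $(0,1)$ into consecutive intervals of these lengths, and let $\Phi(x_2)$ select the slab gate. The resulting gate $f^\xi(\bar x)$ has the pair of laws $\xi$ under $\mathcal N(0,I_2)$ and $\mathcal N(\epsilon e_1,I_2)$.

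**Step 2: smoothed scores.** Let $\nu$ be the average of these two Gaussians, and put $h_i^\xi=2\cdot\mathbf 1[f^\xi=i]-1$. These functions depend continuously on $\xi$ in $L^2(\nu)$, so they form a compact family.

Sines and cosines of linear forms span a dense subspace of $L^2(\nu)$. Choose finitely many so that orthogonal projection onto their span has squared error at most $\eta/(16N)$ on the whole family. Smoothing multiplies each sine and cosine by a positive constant, so it is invertible on this span. We obtain functions $\vartheta_i^\xi$, uniformly bounded and continuous in $\xi$ in the supremum norm, with

$$\|\tilde\vartheta_i^\xi-h_i^\xi\|_{L^2(\nu)}^2\le\frac\eta{16N}.$$

Each of the two Gaussians is at most $2\nu$. By Markov's inequality and a union bound, under either one, with probability at least $1-\eta/2$,

$$|\tilde\vartheta_i^\xi(\bar x)-h_i^\xi(\bar x)|\le\tfrac12\quad\text{for all }i.\tag{7}$$

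**Step 3: outer teachers.** Put $\zeta=\frac12\min\{p-p^-,p^+-p\}$, and choose $c>0$ with $c|\vartheta_i^\xi|\le\zeta$ throughout. Fix admissible values $b_0<b_1<b_2<b_3$ of the first action coordinate. Give teacher 1 the low and high values $(b_0,b_2)$ and the sign $\varsigma_1=-1$. Give every other teacher the values $(b_1,b_3)$ and the sign $\varsigma_i=1$.

In its first coordinate, $\mu_i^{\rm out}$ takes its low value if

$$\operatorname{frac}(Mx_3)\le p+c\,\varsigma_i\vartheta_i^\xi(\bar x),$$

and its high value otherwise. In each remaining coordinate, all outer teachers take one common constant value.

As $M\to\infty$, the law of $\operatorname{frac}(M(x_3+Z))$ tends to the uniform law in total variation, uniformly in $x_3$. Thus $\mu_{i1}^{\rm out}(x+\delta)$ is low with probability

$$p+c\,\varsigma_i\tilde\vartheta_i^\xi(\bar x)+o(1),\tag{8}$$

uniformly in $x$ and $\xi$.

**Step 4: inner teachers.** Put $c_p=\Phi^{-1}(p)$. For each $i,k$, choose $t_{ik}\in\{0,\pm\epsilon/2,\pm\epsilon\}$ and a nondecreasing, finitely valued step function $\varphi_{ik}$ with admissible values. Require it to be constant near the points

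$$c_p-\epsilon,\quad c_p,\quad c_p+\epsilon,\quad c_p+t_{ik},$$

with respective values $L_{ik},a_{ik},R_{ik},a'_{ik}$. This is possible because $L_{ik}\le a'_{ik}\le R_{ik}$.

Set $\mu_{ik}^{\rm in}=\varphi_{ik}\circ\ell[0,t_{ik}]$. Its noisy output has the law of $\varphi_{ik}(Z)$ at $s$ and of $\varphi_{ik}(Z+t_{ik})$ at $s'$. These laws have the required quantiles. Each required level lies strictly inside a jump of the CDF, so sufficiently small total variation errors leave these quantiles unchanged.

**Step 5: the peer review.** Let $\mu_i$ equal $\mu_i^{\rm in}$ when $y\in\Omega$ and $\mu_i^{\rm out}$ otherwise. As in (4), its noisy output law is a mixture with weight $\chi(y)$ on the inner law. By Lem. 3 and Step 4, for large $n$ and every $\xi$, the teachers have exactly $(L,a,R)$ at $s$ and $a'$ at $s'$.

Now consider a point $x$ satisfying (7) and $\chi(y)\le\sqrt{\kappa_n}$. For large $M$ and $n$, the first-coordinate law of each teacher at $x$ is within total variation less than

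$$\min\{c/2,\ \zeta,\ p^-,\ 1-p^+\}$$

of the two-point law given by the main term of (8). Every other coordinate is equally close to its point mass, so it has a one-point interval and contributes no loss.

The main term of (8) lies in $[p-\zeta,p+\zeta]$. Hence the first-coordinate intervals at $x$ are exactly $[b_0,b_2]$ for teacher 1 and $[b_1,b_3]$ for the others. By (7), the main term differs from $p$ by at least $c/2$, with the sign of $\varsigma_ih_i^\xi$. This determines the proposals:

- Teacher $f^\xi(\bar x)$ proposes $b_2$ if it is teacher 1, and $b_1$ otherwise. Both values lie in every interval, so its loss is zero.
- Any other teacher proposes $b_0$ if it is teacher 1, and $b_3$ otherwise. This lies outside a peer's interval, so its loss is positive.

Thus $f(x)=f^\xi(\bar x)$. By Lem. 3 and Markov's inequality, $\mathbb P[\chi(Y)>\sqrt{\kappa_n}]\le\sqrt{\kappa_n}\le\eta/2$ for large $n$. Together with (7), this shows that $\Lambda(\xi)=(w(s),w(s'))$ satisfies $\|\Lambda(\xi)-\xi\|_\infty\le\eta$.

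**Step 6: exact weights.** By Lem. 4, it remains to show that $\Lambda$ is continuous. The teachers take values in a finite set independent of $\xi$. For each such value $b$, put

$$F_{ikb}^\xi(x)=\mathbb P[\mu_{ik}(x+\delta)\le b].$$

If $\xi\to\xi_0$, the base teachers converge almost everywhere. So $F_{ikb}^\xi(x)\to F_{ikb}^{\xi_0}(x)$ for every $x$.

The function $F_{ikb}^{\xi_0}$ is the smoothing of an indicator, and hence real analytic. It cannot be a constant in $(0,1)$, because smoothing is injective on bounded functions modulo null sets. It therefore equals $p^-$, $p$ or $p^+$ only on a null set. For $x$ outside finitely many such sets, all quantiles at $x$, and hence $f(x)$, are constant for $\xi$ near $\xi_0$. Dominated convergence gives the continuity of $\Lambda$. ∎

### B.3 Proof of Thm. 5

Thm. 3(1) gives $\pi_S(s')\in C^\star$. Let $o$ sort the $R_{ik}$ in decreasing order. For $(a',w')\in\mathcal R$ and every $t$, monotonicity and Lem. 5 give

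$$\sum_iw_i'\,\Phi\Big(\frac{a'_{ik}-t}{\sigma_a}\Big)\le\sum_iw_i'\,\Phi\Big(\frac{R_{ik}-t}{\sigma_a}\Big)\le\sum_iw_i^o\,\Phi\Big(\frac{R_{ik}-t}{\sigma_a}\Big).$$

These are the upper tails of the mixtures, so $A_k(a',w')\le\overline a_k$. Equality holds at $(R,w^o)\in\mathcal R$. The lower endpoint is symmetric. This proves part 1.

For part 2, every $w'\in\mathcal W(w)$ satisfies

$$\operatorname{TV}(w',w)\le\max_t\big(T_\epsilon(t)-t\big)=\alpha.$$

So changing the weights moves the mixture CDF by at most $\alpha$. Changing the centers within their intervals moves it by at most $\Delta_k-2\alpha$, as in [1]. Hence $A_k(a',w')$ lies between the clean quantiles at levels $p\pm(\Delta_k-\alpha)$. The inclusion is strict because $\alpha>0$ and the clean CDF is continuous and strictly increasing.

For part 3, $A$ is continuous and $\mathcal R$ is compact, so $C^\star$ is closed. By Thm. 3(2), the actions attained under attack by teachers with the given statistic are dense in $C^\star$. Every closed set certified for all these teachers must contain $C^\star$. ∎

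## C Proofs for Cumulative Reward Certification

**Proof of Thm. 6.** Put $t=d_{\mathcal{SA}}((s,\pi_S(s)),(s',\pi_S(s')))\le\epsilon+\rho$. In each coordinate, the immediate rewards differ by at most $\min\{L_Rt,2R_{\max}\}$. The transition laws differ by at most $\min\{L_Pt,1\}$ in total variation, and values lie in $[-\bar V,\bar V]$. The Bellman equation bounds the value difference by $\Psi(t)\le\Psi(\epsilon+\rho)$.

Next, for any given student and states, we construct an environment attaining $\Psi(t)$. Let $\ell(x,a)=d_{\mathcal{SA}}((x,a),(s,\pi_S(s)))$. Choose a state $s^\circ$ with $\|s^\circ-s\|_2\ge\max\{1/L_P,2R_{\max}/L_R\}$. Set every reward coordinate to

$$\max\{R_{\max}-L_R\ell(x,a),\,-R_{\max}\}.$$

From $(x,a)$, move to $s$ with probability $(1-L_P\ell(x,a))_+$, and to $s^\circ$ otherwise. This environment satisfies Assump. 1. Under the student, $s$ and $s^\circ$ are absorbing, with values $\bar V$ and $-\bar V$. Each coordinate of $\mathbf V^{\pi_S}(s')$ therefore equals

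$$\max\{R_{\max}-L_Rt,-R_{\max}\}+\gamma\bar V\big(2(1-L_Pt)_+-1\big)=\bar V-\Psi(t).$$

It remains to make $t$ approach $\epsilon+\rho$ when $C=C^\star$.

- For continuous actions, Thm. 3(2) attains a dense subset of $C^\star$ at distance exactly $\epsilon$.
- For discrete actions with $\epsilon<r^\star$, we have $\rho=0$. Thm. 2(2) with $z'=z$ gives $t=\epsilon$.
- For discrete actions with $\epsilon>r^\star$, we have $\rho=1$. By Appx. A.4, expression (5) is negative for some $b$ at an interior point of $B_\epsilon(z)$. Thm. 2(2) realizes this point and gives $t=\epsilon+1$.

Since $\Psi$ is continuous, the supremum is $\Psi(\epsilon+\rho)$. ∎
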